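# Sharp Leave-One-Out Bounds for Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Leave-One-Out (LOO) risk estimates the expected risk of Regularized Least Squares biased towards a source hypothesis. Kuzborskij and Orabona (2013) bounded the second moment of this error by a quantity that grows polynomially as the regularization parameter $\lambda$ decreases. They asked for high-probability bounds that retain the dependence on the source risk. We prove that, for $m$ examples and $\lambda\ge(\log m)/m$, the truncated algorithm satisfies a Bernstein inequality whose variance term is proportional to the source risk. The bound contains no factor of $\lambda$, of the dimension, or of $\log m$. We also determine the worst-case second moment, up to universal constants, for all $\lambda\ge1/m$ and all admissible truncation levels. Matching lower bounds show that truncation is necessary for rates that do not depend on $\lambda$.

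## 1. Introduction

A learner with few labeled examples often has access to predictors trained on other tasks. In Hypothesis Transfer Learning (HTL), such a *source hypothesis* is corrected using a small target sample. The same sample must also reveal whether the transfer has helped. The LOO risk is attractive for this purpose because it sets no examples aside.

Kuzborskij and Orabona (2013) analyzed this estimate for Regularized Least Squares (RLS) with biased regularization. Let $\Delta$ be the expected risk minus the LOO risk, $R$ the target risk of the source hypothesis, $D$ a bound on its residuals, and $C\ge D$ the level at which the learned correction is truncated. For $\lambda\ge1/m$, their main theorem states
$$
\mathbb E\Delta^2=\mathcal O\Big(C^2\,\frac{\min\{C^2,R/\lambda\}+R}{m\lambda}\Big),\qquad\text{and for }C=\infty,\qquad
\mathbb E\Delta^2=\mathcal O\Big(\frac{D^2R}{m\lambda^3}\Big).\tag{1}
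$$
These bounds give only polynomial tails, and they deteriorate under weak regularization.

In this paper we show that, for $\lambda\ge(\log m)/m$, with probability at least $1-e^{-t}$,
$$
|\Delta|=\mathcal O\Big(C\sqrt{\frac{Rt}{m}}+\frac{C^2t}{m}\Big).\tag{2}
$$
This is what Bernstein's inequality gives for a fixed predictor of risk $R$ evaluated on $m$ fresh examples. We assume only that the data are bounded. We also prove that, for all $\lambda\ge1/m$, the worst-case second moment has exact order $\min\{C^2,D^2+R/\lambda\}\,R/m$. In the window $1/m\le\lambda<(\log m)/m$ our tail bound loses a factor $\mathcal O(\log^2m)$, which we have not been able to remove.

Section 2 fixes the setting, Section 3 reviews earlier work, and Section 4 presents the algorithm. The main result is Theorem 2 in Section 5, and Theorem 3 gives the lower bounds. We discuss them in Section 5.1, prove them in Sections 5.2 and 5.3, and conclude in Section 6.

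## 2. Definitions and Problem Setting

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, whose value may change between occurrences. The positive semidefinite order is $\preceq$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Samples are multisets, and $U+z$ and $U-z$ denote insertion and deletion of one example.

The training set $S$ consists of $m$ independent draws from a distribution $\mu$ on pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $|y|\le B$. The expected risk is $R_\mu(f)=\mathbb E(f(x)-y)^2$, and $\hat R(f)$ is its empirical version. If an algorithm returns $f_U$ on the sample $U$, we put
$$
\hat R^{\rm loo}=\frac1m\sum_{i=1}^m\big(f_{S-z_i}(x_i)-y_i\big)^2,\qquad \Delta=R_\mu(f_S)-\hat R^{\rm loo},
$$
where $z_i$ is the $i$-th example.

We use the following standard Chernoff bounds. If $X$ is a sum of independent variables with values in $[0,b]$, then for $t>0$ and $p\ge1$,
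$$
\mathbb P(X>2\mathbb EX+bt)\le e^{-t},\qquad \mathbb P(\mathbb EX>2X+2bt)\le e^{-t},\qquad \|X\|_p\lesssim\mathbb EX+pb.\tag{3}
$$

### 2.1. Hypothesis Transfer Learning Problem

Besides $S$, the learner receives a fixed bounded function $f'$. Nothing is assumed about how it was produced. We write each example as $z=(x,r)$, where $r=y-f'(x)$, so that $|r|\le D:=B+\|f'\|_\infty$ and $\mathbb Er^2=R_\mu(f')$.

Our bounds depend on the source risk only through
$$
\rho_t=\min_{u\in\mathbb R^d}\Big\{\mathbb E(r-x^\top u)^2+\Big(\lambda+\frac tm\Big)\|u\|^2\Big\}\ \le\ R_\mu(f'),\qquad t\ge0 .
$$
This quantity is small when the source is accurate, and also when a linear correction of moderate norm makes it accurate.

## 3. Related Work

The closest work is that of Kuzborskij and Orabona (2013), which builds on the hypothesis stability of Bousquet and Elisseeff (2002). Equation (1) is the proceedings statement. Its proof applies a lemma about the deleted example to an independent test point. The survey of Wang (2018) reports a weaker first bound, with $\lambda^{3/2}$ in the denominator. Our proof uses neither version, and implies both for $\lambda\le1$.

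Kuzborskij and Orabona (2017) obtained high-probability HTL bounds for the training error, which contain a term of order $R/(\lambda\sqrt m)$. Aghbalou and Staerman (2023) developed the stability analysis for classification losses.

For the LOO risk of untruncated RLS, Celisse and Guedj (2016) proved a sub-Gaussian bound whose constant grows as $\lambda^{-3}$. Further exponential bounds under weak forms of stability are due to Abou-Moustafa and Szepesvári (2019) and Avelin and Viitasaari (2022).

For $\gamma$-uniformly stable algorithms, the work of Feldman and Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026) leads to a deviation of order $\gamma t$ plus the sampling error. The usual estimate for our algorithm is $\gamma\lesssim CD/(m\lambda^{3/2})$ when $\lambda\le1$. That route therefore gives the rate $m^{-1/2}$ only for $\lambda\gtrsim m^{-1/3}$.

Weak regularization has been studied when the dimension is proportional to $m$. Zou et al. (2026) obtain a mean squared error of order $1/m$, up to logarithms, for smooth losses and features with covariance of order $1/m$. Pintelas (2026) derives variance formulas and a central limit theorem in well-specified linear models. These results do not give distribution-free exponential tails.

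We borrow several techniques. Theorem 1 is a variant of Stein's method for concentration (Chatterjee, 2007). The second-moment proof uses the covariance identity of Kumar et al. (2013), and exchangeability in the manner of Zhang (2003) and Mourtada and Rosasco (2022). Lemma 4 rests on the matrix Laplace transform method (Tropp, 2012). Discarding the mass outside an ellipsoid is an idea from outlier removal (Dunagan and Vempala, 2004).

## 4. Hypothesis Transfer Learning through Regularized Least Squares

Put $\Lambda=m\lambda$, and assume $\Lambda\ge1$ throughout. We analyze Algorithm 2 of Kuzborskij and Orabona (2013). As in their analysis, $\Lambda$ stays fixed when examples are deleted.

**Algorithm 1.** *Given $C\in[D,\infty]$ and a sample $U$, let $w_U$ minimize*
$$
J_U(u)=\sum_{(x,r)\in U}(r-x^\top u)^2+\Lambda\|u\|^2 .
$$
*Return $f_U(x)=f'(x)+T_C(x^\top w_U)$, where $T_C$ is the projection onto $[-C,C]$.*

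### 4.1. Identities for Biased Regularized Least Squares

Let $A_U=\Lambda I+\sum_Uxx^\top$, $V_U=J_U(w_U)$ and $\varepsilon_U(z)=r-x^\top w_U$. The value $V_U$ does not decrease when an example is added, and
$$
J_U(u)=V_U+(u-w_U)^\top A_U(u-w_U),\qquad \Lambda\|w_U\|^2\le V_U.\tag{4}
$$
Put $\theta=1+x^\top A_U^{-1}x\in[1,2]$. The Sherman–Morrison formula gives
$$
\begin{gathered}
w_{U+z}-w_U=A_{U+z}^{-1}x\,\varepsilon_U(z),\qquad A_{U+z}^{-1}x=A_U^{-1}x/\theta,\qquad \varepsilon_{U+z}(z)=\varepsilon_U(z)/\theta,\\
1/\theta=1-x^\top A_{U+z}^{-1}x,\qquad A_U^{-1}-A_{U+z}^{-1}=\theta\,A_{U+z}^{-1}xx^\top A_{U+z}^{-1}.
\end{gathered}\tag{5}
$$
From (5) and $\sum_Uxx^\top\preceq A_U$ we obtain, for every vector $v$,
$$
\sum_{z\in U}\varepsilon_{U-z}(z)^2\le4V_U,\qquad \sum_{z\in U}(v^\top A_U^{-1}x)^2\le v^\top A_U^{-1}v.\tag{6}
$$

## 5. Analysis by Summable Stability

Under weak regularization, one example can change a prediction by a constant. We will instead control the total effect of all examples on the gap between the two risks.

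Let $z_1,\dots,z_n$ be independent with law $\nu$, and let $F$ be a fixed sample. Put $U_0=F+z_1+\dots+z_{n-1}$, $z=z_n$ and $U_1=U_0+z$. Functions of a sample are always symmetric in its random examples.

**Definition 1** (Summable pair). *Let $W\ge0$ satisfy $W(U_0)\le W(U_1)$. Nonnegative functions $q^0,q^1$ of $(U_0,z)$ form a $W$-summable pair if, for all values of the examples,*
$$
n\int q^0(U_0,z)\,d\nu(z)\le W(U_0),\qquad \sum_{i=1}^nq^1(U_1-z_i,z_i)\le W(U_1).
$$

**Theorem 1.** *Let $G$ be a bounded function of samples, and put $\nabla=G(U_1)-G(U_0)$. Let $g(U_0,z)$ be bounded, with $\int g\,d\nu(z)=0$. Suppose that, for some $b>0$ and some $W$-summable pair:*

*(A) $\int|\nabla|\,d\nu(z)\le b$ for every $U_0$.*

*(B) Wherever $g\ne0$, both $|\nabla|\le q^0+q^1$ and $|\nabla|\le\min\{q^0,q^1\}+b$.*

*(C) $\big|\sum_ig(U_1-z_i,z_i)-\xi G(U_1)\big|\le Z$ for some random variables $\xi\ge1/2$ and $Z$.*

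*Then for every $p\ge2$,*
$$
\|G(U_1)\|_p\lesssim\|Z\|_p+pb+\sqrt{p\,\|g\|_\infty\|W(U_1)\|_p}.
$$

*Proof.* Let $Y_a=|G(U_a)|+pb$ for $a\in\{0,1\}$, and let $y_*=\|Y_1\|_p$. By (A), $Y_0\le\mathbb E[Y_1\mid U_0]+b$. Hence $\|Y_0\|_p\le(1+1/p)y_*$.

The function $\phi(s)=s(|s|+pb)^{p-2}$ satisfies $0\le\phi'(s)\le p(|s|+pb)^{p-2}$. Wherever $g\neq0$,
$$
|\phi(G(U_1))-\phi(G(U_0))|\le p\max\{Y_0,Y_1\}^{p-2}|\nabla|\lesssim p\big(q^0Y_0^{p-2}+q^1Y_1^{p-2}\big).\tag{7}
$$
Indeed, if $|\nabla|\le2b$, then $Y_0$ and $Y_1$ differ by a factor of at most $1+2/p$, and we use the first bound in (B). Otherwise the second bound gives $|\nabla|\le2\min\{q^0,q^1\}$.

By symmetry and the centering of $g$,
$$
\mathbb E\Big[\sum_ig(U_1-z_i,z_i)\,\phi(G(U_1))\Big]=n\,\mathbb E\big[g(U_0,z)\big(\phi(G(U_1))-\phi(G(U_0))\big)\big].
$$
By (7), summability and Hölder's inequality, the right side is at most
$$
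cp\|g\|_\infty\sum_{a=0}^1\mathbb E\big[W(U_a)Y_a^{p-2}\big]\lesssim p\|g\|_\infty\|W(U_1)\|_p\,y_*^{p-2}.
$$
At $U_1$ we have $|\phi(G)|\le Y_1^{p-1}$ and $G\phi(G)\ge\max\{0,\,Y_1^p-2pbY_1^{p-1}\}$. By (C), the left side is therefore at least $y_*^p/2-(pb+\|Z\|_p)y_*^{p-1}$. Divide by $y_*^{p-2}$ and solve the quadratic inequality. □

This theorem is the main tool for the following result. Define
$$
M_t=\min\Big\{C^2,\ D^2+\frac{\rho_t}{\lambda}+\frac{D^2t}{m\lambda}\Big\},\qquad d_*=\min\{d,m\},\qquad \kappa=\max\Big\{1,\frac{\log(4d_*)}{m\lambda}\Big\}.
$$

**Theorem 2.** *Let $\lambda\ge1/m$ and $C\in[D,\infty]$. Algorithm 1 satisfies*
$$
\mathbb E\Delta^2\lesssim\frac{M_0\rho_0}{m}.\tag{8}
$$
*Moreover, for every $t\ge1$, with probability at least $1-e^{-t}$,*
$$
|\Delta|\lesssim\kappa^2\Big(\sqrt{\frac{M_t\rho_t\,t}{m}}+\frac{M_t\,t}{m}\Big).\tag{9}
$$
*If $m\ge3$ and $\lambda\ge(\log m)/m$, then $\kappa\le3$ in every dimension, so (2) holds.*

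**Theorem 3.** *Let $\lambda\ge1/m$, $0<D\le C\le\infty$ and $0<R\le D^2$. Put $M=\min\{C^2,D^2+R/\lambda\}$. Consider problems with $d=1$, $f'\equiv0$, $B=D$ and $R_\mu(f')\le R$. One such problem has $\mathbb E\Delta^2\gtrsim MR/m$. For each $1\le t\le mR/D^2$, one such problem has*
$$
\mathbb P\Big(\Delta\ge c_0\Big(\sqrt{\frac{MRt}{m}}+\frac{Mt}{m}\Big)\Big)\ge c_0e^{-t},
$$
*where $c_0>0$ is universal.*

### 5.1. Implications

Consider first the second moment. For $\lambda\le1$, inequality (8) improves the two bounds in (1) by factors of order at least $1/\lambda$ and $1/\lambda^2$, respectively. At $\lambda=1/m$, the first bound in (1) does not decrease with $m$, while (8) gives $C^2R/m$.

For the tail, the condition $t\le mR/D^2$ implies $M_t\le2M$. Theorem 3 thus shows that (9) is optimal up to constants at all these confidence levels whenever $\kappa$ is bounded. This covers $\lambda\ge(\log m)/m$ in any dimension, and all $\lambda\ge1/m$ in fixed dimension.

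Kuzborskij and Orabona suspected that truncation was needed only by their proof. For the accuracy of the LOO risk, it is necessary. At $\lambda=1/m$ and $R=D^2$, the worst-case second moment has order $D^4/m$ if $C=D$, and order $D^4$ if $C=\infty$.

Finally, exponential tails allow selection among many sources. Fix $m\ge3$, $t\ge1$, a finite $C$, and $k_0$ candidate pairs $(f'_k,\lambda_k)$ with $B+\|f_k'\|_\infty\le C$ and $\lambda_k\ge(\log m)/m$. Let $f_k$ be the output for the $k$-th pair, and choose $\hat k$ to minimize
$$
\hat R_k^{\rm loo}+\mathrm{pen}_k,\qquad \mathrm{pen}_k=c_1C\sqrt{\hat R(f'_k)\,t/m},
$$
with $c_1$ a large enough universal constant. By (2) and (3), with probability at least $1-3k_0e^{-t}$, every $k$ satisfies $|\Delta_k|\le\mathrm{pen}_k+cC^2t/m$ and $\hat R(f_k')\le2R_\mu(f_k')+C^2t/m$. On this event,
$$
R_\mu(f_{\hat k})\le\min_k\Big\{R_\mu(f_k)+cC\sqrt{R_\mu(f'_k)\,t/m}\Big\}+cC^2t/m .
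$$
If the zero function is among the sources, this is a finite-sample bound on negative transfer.

### 5.2. Proof of Theorem 2

Lemmas 1–3 treat the case where a fixed part of the sample dominates the population covariance. Lemma 4 reduces the general case to that one.

We first describe how an insertion changes out-of-sample residuals. Let $U_1=U_0+z$, $A_a=A_{U_a}$ and $\varepsilon=\varepsilon_{U_0}(z)$. For a point $z'=(x',r')$, put $H=x'^\top A_1^{-1}x$, and define for $a\in\{0,1\}$:

- If $z'$ is a member of $U_a$, then $\varepsilon^a=\varepsilon_{U_a-z'}(z')$ and $\theta^a=1+x'^\top A_{U_a-z'}^{-1}x'$.
- If $z'$ is a test point, then $\varepsilon^a=\varepsilon_{U_a}(z')$ and $\theta^a=1$.

Superscripts $0$ and $1$ are indices. The corresponding predictions are $s^a=r'-\varepsilon^a$, and $\delta=s^1-s^0$. Note that $|H|\le1$, and that $\varepsilon^a,\theta^a,s^a$ depend only on $U_a$ and $z'$.

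**Lemma 1.** *For every member of $U_0$, every test point, and $a\in\{0,1\}$,*
$$
\frac{\varepsilon^0}{\theta^0}-\frac{\varepsilon^1}{\theta^1}=H\varepsilon,\qquad
|\delta-\theta^aH\varepsilon|\le8H^2(|\varepsilon^a|+|\varepsilon|),\qquad
|\delta|\le10|H|(|\varepsilon^a|+|\varepsilon|).
$$

*Proof.* By (5), $\varepsilon^a/\theta^a=\varepsilon_{U_a}(z')$, and the identity follows. For a member of $U_0$, (5) also gives
$$
1/\theta^1-1/\theta^0=x'^\top(A_0^{-1}-A_1^{-1})x'\in[0,2H^2].
$$
Thus $|\theta^0-\theta^1|\le8H^2$ in both cases. Now
$$
\delta=\theta^aH\varepsilon+(\theta^0-\theta^1)\,\varepsilon_{U_{1-a}}(z'),\qquad |\varepsilon_{U_{1-a}}(z')|\le|\varepsilon^a|+|\varepsilon|.
$$
Both inequalities follow. □

In the next two lemmas we use the setting of Theorem 1 with $C=1$. All examples satisfy $\|x\|\le1$ and $|r|\le1$. We assume $|F|+n=m$ and
$$
n\int xx^\top d\nu\preceq A_F.\tag{10}
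$$
Put $N=m/n$ and
$$
W(U)=\min_u\Big\{J_U(u)+n\int(r-x^\top u)^2d\nu\Big\}.
$$
Then $V_{U_a}\le W(U_a)$ and $W(U_0)\le W(U_1)\le2m$. Comparing $w_{U_a}$ with the minimizing $u$, and using (4) and (10), gives $n\int\varepsilon_{U_a}^2d\nu\le2W(U_a)$.

Let $\Omega_a$ be a measure space with two disjoint *parts*: the random examples of $U_a$ with counting measure, and the space of test points with measure $n\nu$. Integrals over $\Omega_a$ are in the variable $z'$. By (6) and (10),
$$
\int_{\Omega_a}x'x'^\top\preceq2A_a,\qquad \int_{\Omega_a}(\varepsilon^a)^2\le6W(U_a),\qquad \int_{\Omega_0}H^2\le2.\tag{11}
$$
For a function $f(s,r)$, write $f_U(z)=f(x^\top w_U,r)$ and $\bar f_U=\int f_U\,d\nu$. Primes on such functions denote derivatives in $s$.

**Lemma 2.** *(i) Suppose $|\psi(s,r)|\lesssim|s-r|$, and define*
$$
Q^a=\varepsilon^2+\int_{\Omega_0}H^2(|\varepsilon^a|+|\varepsilon|)^2,\qquad
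\alpha_\psi^a=\sum_{\mathcal P}\Big|\int_{\mathcal P}\psi(s^a,r')\,\delta\Big|,
$$
*where $\mathcal P$ ranges over the two parts of $\Omega_0$. The pairs $(Q^0,Q^1)$ and $(\alpha^0_\psi,\alpha^1_\psi)$ are $cW$-summable, and $\int_{\Omega_0}\delta^2\le100Q^a$.*

*(ii) If $f$ is $c$-Lipschitz in $s$, then $\sum_i|\bar f_{U_1}-\bar f_{U_1-z_i}|\lesssim\sqrt{W(U_1)}$.*

*Proof.* Let $\mathcal S_0q=n\int q(U_0,z)\,d\nu(z)$ and $\mathcal S_1q=\sum_iq(U_1-z_i,z_i)$. The operation $\mathcal S_a$ keeps $U_a$ fixed. By (5), (6) and (10), for any vector $v$ that is held fixed,
$$
\mathcal S_a\,\varepsilon^2\le4W(U_a),\qquad \mathcal S_a\,(v^\top A_1^{-1}x)^2\le v^\top A_a^{-1}v.
$$
In particular, $\mathcal S_aH^2\le1$ for each fixed $z'$. With (11) and $\Omega_0\subseteq\Omega_a$, this gives
$$
\mathcal S_aQ^a\le5\,\mathcal S_a\varepsilon^2+2\int_{\Omega_a}(\varepsilon^a)^2\,\mathcal S_aH^2\lesssim W(U_a).
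$$
The bound on $\int\delta^2$ follows from Lemma 1.

For a part $\mathcal P$ of $\Omega_a$, let $v_{\mathcal P}=\int_{\mathcal P}\psi(s^a,r')\theta^ax'$. This vector depends only on $U_a$. Cauchy–Schwarz and (11) give $v_{\mathcal P}^\top A_a^{-1}v_{\mathcal P}\lesssim W(U_a)$. By Lemma 1,
$$
\alpha_\psi^a\le\sum_{\mathcal P}|\varepsilon|\,|v_{\mathcal P}^\top A_1^{-1}x|+cQ^a .
$$
For $a=1$, the extra point $z\in\Omega_1\setminus\Omega_0$ contributes at most $c\varepsilon^2$, which is included in $cQ^a$. Applying $\mathcal S_a$ and Cauchy–Schwarz proves (i).

For (ii), equations (5) and (11) give $|\bar f_{U_1}-\bar f_{U_0}|\lesssim|\varepsilon|\int|H|\,d\nu(z')\lesssim|\varepsilon|/\sqrt n$. Apply $\mathcal S_1$ and Cauchy–Schwarz. □

For $U\in\{U_0,U_1\}$, define
$$
G_f(U)=\sum_jf_{U-z_j}(z_j)-n\bar f_U,
$$
where the sum is over the random examples of $U$. Its increment is
$$
\nabla=f_{U_0}(z)+\sum_{\mathcal P}\pm\int_{\mathcal P}\big(f(s^1,r')-f(s^0,r')\big),\tag{12}
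$$
with a plus sign on the sample part of $\Omega_0$ and a minus sign on the test part.

**Lemma 3.** *Under (10), the loss $\ell(s,r)=(T_1(s)-r)^2$ satisfies, for every $p\ge2$,*
$$
\|G_\ell(U_1)\|_p\lesssim Np+\sqrt{Np\,\|W(U_1)\|_p}.
$$

*Proof.* Write $\omega=\|W(U_1)\|_p$. We may assume $\omega>0$, since otherwise $G_\ell(U_1)=0$ almost surely.

*Step 1: smooth functions.* Suppose $f$ is twice continuously differentiable in $s$, vanishes for $|s|\le5$, and satisfies $|f|,|f'|,|f''|\lesssim1$. Then $|f|\lesssim(s-r)^2$ and $|f'|\lesssim|s-r|$. Taylor expansion of (12) at $s^a$ gives
$$
|\nabla|\lesssim Q^a+\alpha^a_{f'}\qquad\text{for both }a=0\text{ and }a=1.
$$
By Lemma 2(i), condition (B) of Theorem 1 holds, and $\int|\nabla|\,d\nu\lesssim W(U_0)/n\lesssim N$. Take $g=f_{U_0}(z)-\bar f_{U_0}$. By Lemma 2(ii), condition (C) holds with $\xi=1$ and $Z=c\sqrt{W(U_1)}$. Therefore
$$
\|G_f(U_1)\|_p\lesssim Np+\sqrt{p\omega}.\tag{13}
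$$

*Step 2: rounding the corners of the loss.* Fix $\eta\in(0,1]$. Define $h_1$ by $h_1(0,r)=r^2$ and $h_1'=2(T_1(s)-r)$. Define $h_2$ by $h_2(0,r)=0$, with $h_2'$ the projection of $(s-T_1(s))/\eta$ onto $[-2(1+r),\,2(1-r)]$. Both functions are convex in $s$, and $|h_1'|,|h_2'|\le2|s-r|$.

Let $\tilde\ell=h_1-h_2$. It equals $\ell$ for $|s|\le1$. For $s>1$ its derivative is $(2(1-r)-(s-1)/\eta)_+$, and the case $s<-1$ is symmetric. Thus $\tilde\ell$ is $4$-Lipschitz and
$$
\ell\le\tilde\ell\le(1+2\eta)\ell .
$$
On each of the half-lines $s\ge5$ and $s\le-5$, the function $h_2$ is affine and $\tilde\ell$ is constant in $s$. Since $\ell\le(s-r)^2$, (11) gives $|G_\ell(U_1)-G_{\tilde\ell}(U_1)|\le12\eta W(U_1)$.

We apply Theorem 1 to $G=G_{\tilde\ell}$, with $q^a=c(Q^a+\alpha^a_{h_1'}+\alpha^a_{h_2'})$. For a convex $h$,
$$
\int_{\mathcal P}h'(s^0,r')\,\delta\le\int_{\mathcal P}\big(h(s^1,r')-h(s^0,r')\big)\le\int_{\mathcal P}h'(s^1,r')\,\delta .
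$$
Hence (12) gives $|\nabla|\le q^0+q^1$, with no factor $1/\eta$.

Let $\Omega'\subseteq\Omega_0$ be the set where the segment between $s^0$ and $s^1$ meets $[-5,5]$. Taylor expansion gives
$$
|\nabla|\le q^a+\frac1\eta\int_{\Omega'}\delta^2,\qquad a\in\{0,1\}.\tag{14}
$$
By Lemma 2(i), condition (A) holds with $b=cN/\eta$.

*Step 3: a centered function supported on moderate residuals.* The integral in (14) can be large when $|\varepsilon|$ is large, so we choose $g$ to vanish there. Let $\tau=5\sqrt N$. Take a smooth $\chi(s)\in[0,1]$ that equals $1$ for $|s|\le\tau$ and $0$ for $|s|\ge\tau+1$, with $|\chi'|,|\chi''|\lesssim1$. Set
$$
g(U_0,z)=\bar\chi_{U_0}\,(\chi\tilde\ell)_{U_0}(z)-\overline{(\chi\tilde\ell)}_{U_0}\,\chi_{U_0}(z).
$$
Then $\int g\,d\nu=0$ and $|g|\le12$. If $g\neq0$, then $|\varepsilon|\le\tau+2$.

At a point of $\Omega'$, either $\min_a|\varepsilon^a|\le6$, or $\varepsilon^0$ and $\varepsilon^1$ have opposite signs. In the second case, the identity in Lemma 1 gives $|\varepsilon^0|\le2|\varepsilon|$. So, if $g\ne0$, Lemma 1 yields $|\delta|\lesssim\tau|H|$ on $\Omega'$, and (11) yields $\int_{\Omega'}\delta^2\lesssim N$. By (14), condition (B) holds with $b=cN/\eta$.

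It remains to check (C). In $\sum_ig(U_1-z_i,z_i)$, replace each barred factor by its value at $U_1$. By Lemma 2(ii), this changes the sum by at most $c\sqrt{W(U_1)}$. With everything evaluated at $U_1$, the new sum is
$$
\bar\chi\,G_{\chi\tilde\ell}-\overline{\chi\tilde\ell}\,G_\chi
=\bar\chi\,G_{\tilde\ell}-\bar\chi\,G_{(1-\chi)\tilde\ell}+\overline{\chi\tilde\ell}\,G_{1-\chi}.
$$
Both $1-\chi$ and $(1-\chi)\tilde\ell$ satisfy the hypotheses of Step 1. By Markov's inequality, (10) and (4),
$$
1-\bar\chi_{U_1}\le\frac{w_{U_1}^\top A_1w_{U_1}}{n\tau^2}\le\frac{J_{U_1}(0)}{25m}\le\frac1{25}.
$$
Thus (C) holds with $\xi=\bar\chi_{U_1}$ and, by (13), $\|Z\|_p\lesssim Np+\sqrt{p\omega}$.

Theorem 1 and the rounding error now give
$$
\|G_\ell(U_1)\|_p\lesssim Np/\eta+\sqrt{p\omega}+\eta\omega .
$$
Choose $\eta=\min\{1,\sqrt{Np/\omega}\}$. □

The usual matrix Chernoff bound would give (10) only under a lower bound on $\lambda$ that grows with the confidence level. The next lemma avoids this by discarding a set of small mass.

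**Lemma 4.** *Let $x_1,\dots,x_k$ be independent inputs drawn from $\mu$, with $k\le m$. Put $\Gamma=\sum_ix_ix_i^\top+\log(4d_*)I$. There is a function $\Theta\ge0$ of these inputs, with $\mathbb Ee^\Theta\le2$, such that every realization admits a closed set $E\subseteq\mathbb R^d$ with*
$$
k\,\mu(x\notin E)\le19\,\Theta,\qquad k\int_{x\in E}xx^\top d\mu\preceq66\,\Gamma .
$$

*Proof.* Draw independent copies $x_1',\dots,x_k'$. For $P\succeq0$, define
$$
\Psi(P)=\frac16\sum_i\min\{1,x_i'^\top Px_i'\}-2\operatorname{tr}(\Gamma P).
$$
We first show that $\mathbb E\exp(\sup_P\Psi(P))\le2$.

Condition on the unordered pairs $\{x_i,x_i'\}$. They lie in a nonzero subspace $\mathcal H$ of dimension at most $2d_*$. Compressing $P$ to $\mathcal H$ does not decrease $\Psi$, so we work in $\mathcal H$. For an integer $j\ge1$, define operators on $\mathcal H^{\otimes j}$ by
$$
O(x)=I-(I-xx^\top)^{\otimes j},\qquad \bar O_i=\tfrac12\big(O(x_i)+O(x_i')\big).
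$$
Put $\beta=1-1/e$. Since $0\preceq O(x)\preceq I$, we have $e^{-O(x)}\preceq I-\beta O(x)$. Hence, conditionally, $\log\mathbb Ee^{-O(x_i)}\preceq-\beta\bar O_i$.

For independent symmetric matrices $X_i$, Lemma 3.4 of Tropp (2012) states that $\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}$. Apply it to the matrices $-O(x_i)$ and the constant matrix $\beta\sum_i\bar O_i$. The largest eigenvalue $\Theta_j$ of their sum then satisfies $\mathbb Ee^{\Theta_j}\le(2d_*)^j$.

Suppose $\operatorname{tr}P\ge1$. Let $j=\lceil\operatorname{tr}P\rceil\le2\operatorname{tr}P$ and $P_1=P/\operatorname{tr}P$. Then
$$
\beta\min\{1,x^\top Px\}\le\operatorname{tr}\big(P_1^{\otimes j}O(x)\big)=1-(1-x^\top P_1x)^j\le2x^\top Px .
$$
The matrix $P_1^{\otimes j}$ is positive semidefinite with trace one, and $\beta^2/2\ge1/6$. Therefore $\Psi(P)\le\Theta_j-j\log(4d_*)$. If $0<\operatorname{tr}P<1$, then $\Psi(P)=(\operatorname{tr}P)\Psi(P_1)\le\max\{0,\Psi(P_1)\}$. Consequently,
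$$
\mathbb E\exp\big(\sup_P\Psi(P)\big)\le1+\sum_{j\ge1}\frac{(2d_*)^j}{(4d_*)^j}=2.
$$

Let $\Theta=\sup_P\mathbb E[\Psi(P)\mid x_1,\dots,x_k]\ge0$. Jensen's inequality gives $\mathbb Ee^\Theta\le2$, and by definition
$$
k\int\min\{1,x^\top Px\}\,d\mu\le12\operatorname{tr}(\Gamma P)+6\Theta\qquad\text{for all }P\succeq0.\tag{15}
$$

Now put $\Phi(P)=k\int(1-e^{-x^\top Px})\,d\mu$. Since $\Phi$ is bounded and continuous, $\Phi(P)-24\operatorname{tr}(\Gamma P)$ has a maximizer $P_*\succeq0$. Differentiating in the directions $vv^\top$ gives
$$
k\int e^{-x^\top P_*x}\,xx^\top d\mu\preceq24\,\Gamma .
$$
Comparison with $P=0$ gives $24\operatorname{tr}(\Gamma P_*)\le\Phi(P_*)$. By (15), $\Phi(P_*)\le\Phi(P_*)/2+6\Theta$, so $\Phi(P_*)\le12\Theta$. Take $E=\{x:x^\top P_*x\le1\}$, and note that $12/\beta\le19$ and $24e\le66$. □

We can now prove the main result.

*Proof of Theorem 2.* Write $\ell_U(z)=(T_C(x^\top w_U)-r)^2$.

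*Second moment.* Let $g_i=R_\mu(f_{S-z_i})-\ell_{S-z_i}(z_i)$, and let $g_{ij}$ be the same quantity with $z_j$ also deleted. Both are centered in $z_i$, and $g_{ij}$ does not depend on $z_j$. Hence $\mathbb Eg_ig_j=\mathbb E(g_i-g_{ij})(g_j-g_{ji})$ for $i\ne j$. Also,
$$
\Delta=\frac1m\sum_i\big(R_\mu(f_S)-R_\mu(f_{S-z_i})\big)+\frac1m\sum_ig_i .
$$
With a fresh example $z_0$, the inequalities of Jensen and Cauchy–Schwarz give
$$
\tfrac12\mathbb E\Delta^2\le\mathbb E\big(\ell_S(z_0)-\ell_{S-z_1}(z_0)\big)^2+\tfrac1m\mathbb E\,\ell_{S-z_1}(z_1)^2+\mathbb E\big(\ell_{S-z_1}(z_1)-\ell_{S-z_1-z_2}(z_1)\big)^2.\tag{16}
$$
The last term is absent if $m=1$.

Let $V=V_{S+z_0}$ and $L=(D+\min\{C,\sqrt{V/\Lambda}\})^2$. By (4), every subsample of $S+z_0$ has linear predictions in $[-\sqrt{V/\Lambda},\sqrt{V/\Lambda}]$. On this interval the loss is at most $L$ and is $2\sqrt L$-Lipschitz. It is also at most the squared untruncated residual. For $U\in\{S,S+z_0\}$, Lemma 1 with $a=1$ and (6) therefore give
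$$
\sum_j\ell_{U-z_j}(z_j)^2+\sum_{i\ne j}\big(\ell_{U-z_j}(z_j)-\ell_{U-z_j-z_i}(z_j)\big)^2\lesssim LV .
$$
By exchangeability and (16), $\mathbb E\Delta^2\lesssim\mathbb E[LV]/m^2$.

Let $u$ attain $\rho_0$, so that $\|u\|^2\le\rho_0/\lambda\le m\rho_0$. The variable $J_{S+z_0}(u)\ge V$ has mean at most $2m\rho_0$ and variance at most $2m(D+\|u\|)^2\rho_0$. Thus $\mathbb EV^2\lesssim m\rho_0(D^2+m\rho_0)$, and
$$
\mathbb E[LV]\lesssim\min\big\{C^2\,\mathbb EV,\ D^2\,\mathbb EV+\mathbb EV^2/\Lambda\big\}\lesssim mM_0\rho_0 .
$$
This proves (8).

*Higher moments for finite $C$.* We claim that, for $p\ge2$,
$$
\|\Delta\|_p\lesssim\kappa^2\big(C\sqrt{\rho_p\,p/m}+C^2p/m\big).\tag{17}
$$
Rescale the residuals so that $C=1$. Losses then lie in $[0,4]$. Let $K=\lceil528\kappa\rceil$. If $m<K$, the claim follows from $|\Delta|\le4$. Otherwise, split the indices into $K$ blocks with sizes in $[m/(2K),2m/K]$. For a block $\mathcal I$, put
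$$
G_{\mathcal I}=\sum_{i\in\mathcal I}\big(\ell_{S-z_i}(z_i)-R_\mu(f_S)\big),\qquad\text{so that}\qquad m\Delta=-\sum_{\mathcal I}G_{\mathcal I}.
$$
Let $u$ attain $\rho_p$, and set $\bar W=J_S(u)+m\,\mathbb E(r-x^\top u)^2$. By (3), $\|\bar W\|_p\lesssim m\rho_p+p$.

Fix a block, and condition on the sample $F_0$ outside it, which has size $k\ge m/2$. Take $\Theta$ and $E$ from Lemma 4, and note that $\Gamma\preceq\kappa A_{F_0}$. Let $\pi=\mu(x\notin E)$, and let $o$ count the examples of the block whose inputs lie outside $E$. Then $|\mathcal I|\pi\le19\Theta$. By (3), the conditional $L_p$ norm of $o$ is at most $c(\Theta+p)$.

If $\pi>1/2$ or $o>|\mathcal I|/2$, then $|G_{\mathcal I}|\le4|\mathcal I|\le8(o+|\mathcal I|\pi)$.

Otherwise, condition also on the positions and values of these $o$ examples, and add them to $F_0$ to form $F$. The remaining $n=|\mathcal I|-o$ examples are independent with law $\nu=\mu(\cdot\mid x\in E)\le2\mu$. We have $N\le4K$ and $W(S)\le\bar W$. Moreover,
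$$
n\int xx^\top d\nu\preceq\frac{2m}K\cdot\frac{132\,\kappa}k\,A_{F_0}\preceq A_F,
$$
so Lemma 3 applies. The total variation distance between $\mu$ and $\nu$ is $\pi$, and hence $|G_{\mathcal I}-G_\ell(S)|\le4(o+|\mathcal I|\pi)$.

Combining the cases with Jensen's inequality, we obtain for every value of $F_0$
$$
\mathbb E\big[|G_{\mathcal I}|^p\mid F_0\big]\le c^p\Big((\Theta+Kp)^p+(Kp)^{p/2}\,\mathbb E[\bar W^p\mid F_0]^{1/2}\Big).
$$
Since $\|\Theta\|_p\lesssim p$, it follows that $\|G_{\mathcal I}\|_p\lesssim Kp+\sqrt{Kp\,m\rho_p}$. Summing over the $K$ blocks proves (17).

*Tails for every $C$.* Let $u$ attain $\rho_t$. Apply (3) to $\sum_i(r_i-x_i^\top u)^2$, whose terms are at most $(D+\|u\|)^2$. With probability at least $1-e^{-t-1}$,
$$
V_S\le J_S(u)\le4(m\rho_t+D^2t).
$$
On this event, (4) bounds the linear predictions of all subsamples of $S$ by
$$
C_0=2\big(D^2+\rho_t/\lambda+D^2t/\Lambda\big)^{1/2}.
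$$
So $\Delta$ is unchanged on this event if $C$ is replaced by $C_1=\min\{C,C_0\}$, and $D^2\le C_1^2\le4M_t$. Apply (17) at level $C_1$ with $p=t+1$, and use $\rho_{t+1}\le2\rho_t$. Markov's inequality then gives (9), with total failure probability at most $2e^{-t-1}\le e^{-t}$. □

### 5.3. Proof of Theorem 3

We need one estimate. If $X$ is binomial with $m$ trials and mean $\sigma\in(0,m/2]$, then for $0\le a\le\sigma$,
$$
\mathbb P(X\le\sigma-a)\ge\tfrac1{16}\exp(-2a^2/\sigma).\tag{18}
$$
Greenberg and Mohri (2014) show that a binomial variable with success probability greater than $1/m$ is at least its mean with probability at least $1/4$. Let $\mathbb P'$ be the law under which $X$ has mean $\sigma-a$. Their result, applied to $m-X$, gives $\mathbb P'(X\le\sigma-a)\ge1/4$. For $m\le2$, use $\mathbb P'(X=0)\ge1/4$ instead. Since $\mathbb E(d\mathbb P'/d\mathbb P)^2\le\exp(2a^2/\sigma)$, Cauchy–Schwarz gives (18).

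Rescale so that $D=1$, and put $v=mR$. Let $M_*$ be a large universal constant.

*Case $M<M_*$.* Take $x=0$, and let $r$ be Bernoulli with mean $R/2$. Then $m\Delta=v/2-X$, where $X$ is binomial with mean $v/2$. Hence $\mathbb E\Delta^2\ge R/(4m)$. For $t\le v$, (18) shows that with probability at least $e^{-t}/16$,
$$
m\Delta\ge\sqrt{vt}/2\ge(\sqrt{vt}+t)/4.
$$

*Case $M\ge M_*$.* Here $m\ge v\ge\Lambda(M-1)\ge\Lambda M/2$. For $1\le t\le v$, set
$$
a=6+\tfrac18\big(\sqrt{vt/M}+t\big),\qquad \sigma=a+v/M.
$$
For large $M_*$ we have $\sigma\le m/2$. Also $a/\sqrt\sigma\le\sqrt6+\sqrt t/2$, so $2a^2/\sigma\le24+t$.

Let $\mu$ put mass $v/(4m)$ on $(\sqrt{\Lambda/v},1)$, mass $\sigma/m$ on $(\sqrt{M\Lambda/(2v)},0)$, and the rest on $(0,0)$. Suppose the first two atoms occur $i$ and $j$ times. The predictions at these atoms are
$$
s_{ij}=\frac{i}{v+i+jM/2}\qquad\text{and}\qquad\sqrt{M/2}\;s_{ij}.
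$$
Neither is truncated. Therefore
$$
m\Delta=\frac v4(1-s_{ij})^2-i(1-s_{i-1,j})^2+\frac M2\big(\sigma s_{ij}^2-j\,s_{i,j-1}^2\big),
$$
where terms with a zero count vanish. We have $0\le s_{ij}-s_{i-1,j}\le1/i$. Since $v\ge M/2$, we also have $s_{i,j-1}\le(1+1/j)s_{ij}$. Thus
$$
m\Delta\ge\frac M2(\sigma-j-3)\,s_{ij}^2-|i-v/4|-2 .
$$

By (18), the event $j\le v/M$ has probability at least $e^{-24-t}/16$. Given such a $j$, the count $i$ is binomial, with mean in $[v/4,\,v/4+\sigma-j]$ and variance at most $v/2$. With conditional probability at least $1/2$, it lies within $\sqrt v$ of its mean. For large $M_*$, this implies $i\ge v/8$ and $s_{ij}\ge1/13$.

Since $\sigma-j\ge a\ge6$ and $\sqrt v\le8a\sqrt M$, we conclude that
$$
m\Delta\ge(\sigma-j)\Big(\frac M{676}-2-8\sqrt M\Big)\gtrsim Ma\gtrsim\sqrt{Mvt}+Mt .
$$
This is the tail bound. Taking $t=1$ gives the second-moment bound. □

## 6. Conclusions and Future Work

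We determined the worst-case mean squared error of the LOO risk for biased RLS, for every $\lambda\ge1/m$ and every $C\in[D,\infty]$. For $\lambda\ge(\log m)/m$ we proved optimal Bernstein-type tails governed by the source risk, answering the question on high-probability bounds raised by Kuzborskij and Orabona (2013).

We do not know whether the factor $\kappa^2$ in (9) is needed when $1/m\le\lambda<(\log m)/m$. Our tail lower bound covers only $t\le mR/D^2$, and our constants are too large for numerical use. Theorem 1 does not use the square loss, so another question is which other regularized algorithms satisfy its summability conditions.
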